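# The quasi-polynomial cost of learning connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbe and Sandon showed that noisy gradient descent needs exponential resources to learn parities, and used symmetry to transfer this failure to randomly initialized nets. They proposed graph connectivity as another hard function, on random graphs whose short cycles have been removed. This paper determines how hard connectivity can be in that framework.

We consider nets whose first layer is fully connected with i.i.d. weights, and distributions on $n$-vertex graphs that are invariant under relabeling the vertices. The worst-case cost of learning connectivity is $n^{\Theta(\log n)}$. For telling a connected graph of average degree $d$ from a graph made of two halves, it is $n^{\Theta(\log n/\log d)}$. On the distribution proposed by Abbe and Sandon, it is polynomial.

All three results come from one criterion. A net can work out which of its inputs share a vertex as soon as some small subgraph has the wrong probability, and on sparse graphs it learns nothing otherwise. Removing all short cycles therefore makes the problem easy. We obtain a hard distribution by removing exactly the right fraction of them.

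## 1 Introduction

A net with a fully connected i.i.d. first layer does not know the order of its inputs. If it learns a function, it learns every reordering of that function equally well. Abbe and Sandon [AS18] combine this observation with their cross-predictability bound to show that a typical parity is exponentially hard for noisy gradient descent (GD).

It is natural to ask how far this extends to functions that are not algebraic. We answer the question for the graph problem singled out in [AS18], with upper and lower bounds that match up to the constant in the exponent.

### 1.1 Learning connectivity

Let $AER(n,d,r)$ be the graph obtained from $G(n,d/n)$ by deleting random edges from cycles of length less than $r$ until none is left. Section 3 of [AS18] conjectures that a randomly initialized net cannot learn to distinguish $AER(n,10\ln n,\sqrt{\ln n})$ from a randomly relabeled union of two copies of $AER(n/2,10\ln n,\sqrt{\ln n})$. The reasoning is that the two classes look alike on small sets of vertices.

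Cross-predictability does not settle this. Reordering the inputs changes the input distribution as well as the target function, and the inputs alone may reveal their order.

### 1.2 An illustrative example

A given triangle appears in $G(n,p)$ with probability $p^3$. Now color the vertices with two random colors, and join each monochromatic pair with probability $2p$. Every forest keeps its probability, but a triangle has probability $2p^3$. After the pruning of [AS18] it has probability $0$. In both cases a learner can locate the triples of inputs that form triangles, and from these the vertices.

To hide the triangles we must bring their probability back to $p^3$ without disturbing the forests. Start with twice the desired density and keep each edge with probability $1/2$. On a triangle, correlate the choices: keep each subset of odd size with probability $1/16$, and each subset of even size with probability $3/16$. Any two of the choices are still independent, while the whole triangle survives half as often as before. We carry out such a correction for all small subgraphs at once.

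### 1.3 Insights about failures and successes

Hardness requires more than the two classes looking alike locally. Each class must look locally like a *uniformly random* graph, to super-polynomial precision. For sparse graphs this is also sufficient: if the agreement holds up to subgraphs with $k$ edges and no further, the cost of learning is $n^{\Theta(k)}$.

Connectivity permits such agreement up to $k=\Theta(\log n)$. It can therefore be made super-polynomially hard, but never as hard as parities.

### 1.4 Related works

**Symmetry and lower bounds.** The use of an algorithm's symmetries goes back to [Ng04]. Our comparison with training on a null model is the argument of [AS18]. Abbe and Boix-Adserà [AB22] extend it to general groups and study the same type of first layer as we do, but their theorem requires the input distribution to be invariant under the group. Ours are not invariant under reordering the inputs.

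The lower bounds of [KLL+24] concern classes of functions computed by invariant networks, rather than one fixed property. Connectivity returns in [ABL+24] as the cycle task, for transformers reading a list of edges. Hardness is proved there for a variant with structured vertex names. To our knowledge, no super-polynomial bound was known for connectivity on adjacency vectors of randomly labeled graphs.

**Limited independence.** Alon and Nussboim [AN08] use the trace method to show that $O(\log n)$-wise independent graphs of average degree at least $C\log n$ are connected. Lemma 6(b,c) adapts their argument. Their disconnected example is only pairwise independent. Doron, Murtagh, Vadhan and Zuckerman [DMVZ20] get higher independence by sampling inside a fixed graph of high girth. Proposition 2 samples from the complete graph, where short cycles cannot be avoided.

**Statistical queries and quiet planting.** Bounding queries through pairwise correlations and matching low moments are standard methods [FGR+17, DKS17], as is planting a structure so as to hide it from simple tests [BBK+21]. The new ingredients here are the calibrated pruning, the overlap bound of Proposition 1, and the recovery of the vertices from an arbitrary bias.

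**Emulation.** Nets that store gradients in weights and read them with a circuit come from [AS20, AKM+21]. Section 6.3 gives a one-step version in which all weights are i.i.d.

## 2 Results

### 2.1 Definitions and models

Let $E$ be the set of the $N=\binom n2$ pairs of vertices. A graph is a subset $x\subseteq E$, given to the net as a vector in $\{0,1\}^E$, and $|x|$ is its number of edges. A *graph property* is a $\pm1$-valued function that is invariant under relabeling the vertices. A distribution with this invariance is *exchangeable*. A graph is *split* if its vertices can be divided into two parts, each of size at least $n/2-n^{2/3}$, with no edge between them. Throughout, $n$ is sufficiently large.

**Definition 1.** As in [AS18], a net is a weighted directed acyclic graph with input vertices, a constant vertex and a differentiable non-linearity at all other vertices. It predicts the sign of its output. It has a *random first layer* if all inputs have the same out-neighbors, and the weights leaving the inputs are initialized i.i.d. and independently of the other weights.

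This includes fully connected nets of any depth with any i.i.d. initialization.

**Definition 2.** Noisy GD with labels $h$, input distribution $D$ and a differentiable loss $L$ performs the updates
$$W^{(t)}=W^{(t-1)}-\gamma\,\mathbb E_{x\sim D}\big[\nabla L(W^{(t-1)};x,h(x))\big]_B+Z^{(t)},\qquad t=1,\dots,T.$$
Here $[\cdot]_B$ clips each coordinate to $[-B,B]$, and the $Z^{(t)}$ are independent $\mathcal N(0,\sigma^2I)$. For a net with $m$ weights, the *cost* is $R=\max(m,T,\gamma B/\sigma)$. The *accuracy* is the probability that the final net predicts $h(x)$ on a fresh $x\sim D$.

**Definition 3.** Let $U_M$ be the uniform distribution on graphs with $M$ edges. For a distribution $Q$ on such graphs, let
$$\mathrm{bias}_k(Q)=\max_{H\subseteq E,\ |H|\le k}\big|Q(H\subseteq x)-U_M(H\subseteq x)\big|.$$
Call $Q$ *sparse* if $Q(H\subseteq x)\le n^{-0.98|H|}$ for every $H\subseteq E$.

### 2.2 Negative results

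**Theorem 1.** *There is a constant $c>0$ such that the following holds.*

*(a) There is an exchangeable distribution on graphs with $\lceil 5n\ln n\rceil$ edges on which any net with a random first layer, trained by noisy GD at cost $R$, learns connectivity with accuracy at most $1/2+R^3n^{-c\ln n}$.*

*(b) Let $10\ln n\le d\le n^{1/500}$. There is an exchangeable distribution on graphs with $\lceil dn/2\rceil$ edges, connected with probability $1/2$ and split otherwise, on which this accuracy is at most $1/2+R^3n^{2-c\ln n/\ln d}$.*

Both parts use the following criterion.

**Theorem 2.** *Let $1\le k\le n^{0.02}$. Let $D$ be an exchangeable distribution on graphs with $M$ edges, and let $h$ be a graph property that is balanced under $D$. Suppose that the laws $Q_\pm$ of $x$ given $h(x)=\pm1$ are sparse and satisfy $\mathrm{bias}_k(Q_\pm)\le n^{-2k}$. Take any net with a random first layer.*

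*(a) Noisy GD at cost $R$ has accuracy at most $1/2+R^3n^{1-k/6}$.*

*(b) Suppose that weights are stored on $b$ bits, and that each of $T\ge1$ steps of SGD uses a fresh sample and changes at most $u\ge1$ weights. Suppose that the rule choosing these weights does not depend on the order of the inputs. Then the accuracy is at most $1/2+T(m2^b)^un^{1-k/6}$.*

Part (b) covers the coordinate descent model of [AS18, Theorem 1]. With polynomial size and time and $b=O(\log n)$, it shows that $o(\log n)$ updates per step fail on the distribution of Theorem 1(a).

### 2.3 Necessary limitations of negative results

We say that a family of distributions is *learned at cost $R$* if a single net, with a random first layer and with *all* weights initialized i.i.d., reaches accuracy $1-2/n$ on every member of the family after one step of noisy GD at cost $R$.

**Theorem 3.** *Connectivity is learned*

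*(a) at cost $n^{O(\log n)}$ on all exchangeable distributions;*

*(b) at cost $n^{O(\log n/\log d)}$ on all exchangeable distributions of connected or split graphs with $\lceil dn/2\rceil$ edges, for $d\ge10\ln n$;*

*(c) at cost $n^{O(1)}$ on all exchangeable distributions of triangle-free graphs.*

**Corollary 1.** *The $AER$ problem of [AS18] is learned with accuracy $1-o(1)$ at polynomial cost, by a net with a random first layer and i.i.d. weights.*

Indeed, both classes are triangle-free. Deleting an edge of a cycle never disconnects a graph, so the label agrees with connectivity with probability $1-o(1)$.

Theorem 3 follows from a converse to Theorem 2.

**Theorem 4.** *Let $h$ be a graph property with polynomial-size circuits, let $g:\{0,\dots,N\}\to\{\pm1\}$, and let $2\le k\le n^{0.02}$. Then $h$ is learned at cost $n^{O(k)}$ on all exchangeable distributions with the following property: whenever the event $\{|x|=M,\ h(x)\ne g(M)\}$ has probability at least $n^{-3}$, the law $Q$ of $x$ given this event has $\mathrm{bias}_k(Q)\ge n^{-2k}$.*

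**Corollary 2.** *Let $D$ be exchangeable on graphs with $M$ edges. Let $h$ be a graph property with polynomial-size circuits, balanced under $D$, whose classes $Q_\pm$ are sparse. Let $k^*$ be the least $k$ for which one of the classes has $\mathrm{bias}_k\ge n^{-2k}$. If $k^*\le n^{0.02}$, then the least cost at which a net with a random first layer reaches accuracy $2/3$ is $n^{\Theta(k^*)}$.*

This is Theorem 2 with $k=k^*-1$, together with $R\ge N$, and Theorem 4 with a constant $g$. Note that $k^*\ge2$, since exchangeability forces $\mathrm{bias}_1=0$.

**Remark 1.** The nets of Theorems 3 and 4 have two-valued weights and a designed wiring after the first layer. Corollary 1 thus disproves the conjecture for nets as defined in [AS18], even when the wiring treats all inputs alike. It does not decide the conjecture for standard layered nets with Gaussian weights. Theorem 1 does apply to those nets. It does not apply to architectures that are told which inputs share a vertex, or to exact SGD with unrestricted updates.

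## 3 Proof techniques

The negative results take three steps.

1. We show that the response of a query to a random reordering of the inputs is controlled by one variable, the number of common edges of two independent samples.
2. We expand the generating function of this variable over subgraphs. Small subgraphs are controlled by the bias, medium ones by exchangeability, and large ones by sparsity.
3. We build connected and disconnected graphs with limited independence, and then fix their number of edges.

For the positive results, the net starts with a guess based on the edge count. We show that its mistakes must be biased. One gradient step records this bias, and the bias reveals the vertices.

We will use the following consequence of Bernstein's inequality. If $Z$ is binomial with mean at most $\mu$, and $r\le\mu$ is even, then
$$\mathbb E(Z-\mathbb EZ)^r\le(Cr\mu)^{r/2}.\tag{1}$$

## 4 Overlaps in place of cross-predictability

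### 4.1 The overlap bound

**Proposition 1.** *Let $1\le k\le n^{0.02}$, and let $Q$ be an exchangeable sparse distribution on graphs with $M$ edges, with $\mathrm{bias}_k(Q)\le n^{-2k}$. Let $\pi$ be a uniformly random permutation of $E$. For every $\phi:\{0,1\}^E\to[-1,1]$,*
$$\mathbb E_\pi\big(\mathbb E_Q\,\phi(\pi x)-\mathbb E_{U_M}\phi\big)^2\le n^{2-k/3}.$$

Write $U=U_M$ and $p=M/N\le n^{-0.98}$. Set
$$y_e=x_e-p,\qquad y_H=\prod_{e\in H}y_e,\qquad \hat Q(H)=\mathbb E_Q\,y_H,\qquad a=2n^{-0.98}.$$
Sparsity gives
$$|\hat Q(H)|\le\mathbb E_Q\prod_{e\in H}(x_e+p)\le a^{|H|}.\tag{2}$$
An edge of $H$ is *isolated* if it meets no other edge of $H$. Inequality (2) and the next lemma also apply to $U$.

**Lemma 1.** *If $H$ has $j\le n^{0.06}$ edges, at least $i$ of which are isolated, then $|\hat Q(H)|\le a^jn^{-i/4}$.*

*Proof.* We use induction on $i$. For $i\le0$ the claim follows from (2). Otherwise, let $H'$ be $H$ with one isolated edge removed. The number of edges of $x$ is fixed, so $\sum_fy_f=0$ and
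$$\sum_{f\in E}\mathbb E_Q[y_{H'}y_f]=0.$$
There are three kinds of terms.

- At least $N/2$ pairs $f$ avoid the vertices of $H'$. By exchangeability, each contributes $\hat Q(H)$.
- At most $2jn$ pairs $f\notin H'$ meet $H'$. Then $H'+f$ has at least $i-3$ isolated edges, so the term is at most $a^jn^{-(i-3)/4}$ in absolute value.
- For $f\in H'$ we have $y_f^2=(1-2p)y_f+p(1-p)$. The term equals $(1-2p)\hat Q(H')+p(1-p)\hat Q(H'-f)$. Its absolute value is at most $2a^{j-1}n^{-(i-3)/4}\le n\,a^jn^{-(i-3)/4}$.

Hence $|\hat Q(H)|\le(6jn^{7/4}/N)\,a^jn^{-i/4}$, and the factor in parentheses is less than $1$. ∎

**Lemma 2.** $\sum_{H\subseteq E}3^{|H|}\,|\hat Q(H)^2-\hat U(H)^2|\le n^{-k/3}$.

*Proof.* We group the terms by $j=|H|$.

For $j\le k$, expanding $y_H$ gives $|\hat Q(H)-\hat U(H)|\le2^jn^{-2k}$. By (2), these terms total at most $2n^{-2k}\sum_{j\le k}(6Na)^j\le n^{-k/2}$.

Next let $k<j\le n^{0.06}$. A graph with $j$ edges, exactly $i$ of them isolated, covers at most $2i+\frac32(j-i)\le 2j$ vertices. There are therefore at most $n^{(3j+i)/2}(2j)^{2j}$ such graphs. By Lemma 1,
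$$\sum_{|H|=j}3^j\hat Q(H)^2\le(j+1)\big(12j^2a^2n^{3/2}\big)^j\le(96\,n^{-0.34})^j\le n^{-j/3}.$$

For $j>n^{0.06}$, inequality (2) bounds the same sum by $\binom Nj(3a^2)^j\le(3eNa^2/j)^j\le2^{-j}$.

The last two bounds also hold for $U$. The total is at most $n^{-k/2}+4n^{-(k+1)/3}+4\cdot2^{-n^{0.06}}\le n^{-k/3}$. ∎

*Proof of Proposition 1.* Let $x,x'$ be independent samples and let $X=|x\cap x'|$. Given $X=t$, the pair $(\pi x,\pi x')$ is uniform among pairs of $M$-edge graphs with $t$ common edges. Let $\Phi(t)\in[-1,1]$ be the average of $\phi(x)\phi(x')$ over such pairs. Since $\pi x\sim U$, the quantity to be bounded equals
$$\sum_{t=0}^M\big(\mathbb P_Q(X=t)-\mathbb P_U(X=t)\big)\Phi(t).\tag{3}$$

For a complex number $u$, put $a_{11}=1+u(1-p)^2$, $a_{10}=1-up(1-p)$ and $a_{00}=1+up^2$. Then $a_{11}a_{00}-a_{10}^2=u$, so for $|u|\le 3$,
$$\prod_{e\in E}(1+uy_ey'_e)=K(u)\Big(1+\frac u{a_{10}^2}\Big)^X,\qquad K(u)=a_{10}^{2M}a_{00}^{N-2M}.\tag{4}$$

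Fix $z$ with $|z|=1$. The map $u\mapsto(z-1)a_{10}^2$ sends the disc $|u|\le3$ into itself, so it has a fixed point $u$. At this point the right side of (4) is $K(u)z^X$, and $u=z-1+O(p)$. Since $\mathrm{Re}(z-1)\le0$,
$$\ln|K(u)|=-Np^2\,\mathrm{Re}\,u+O(Np^3)\ge-O(Np^3)=-o(1).$$
Taking expectations in (4) gives $K(u)\,\mathbb E_Qz^X=\sum_Hu^{|H|}\hat Q(H)^2$, and likewise for $U$. By Lemma 2,
$$|\mathbb E_Qz^X-\mathbb E_Uz^X|\le2n^{-k/3}.$$
By Cauchy's formula, each difference of probabilities in (3) obeys the same bound. So (3) is at most $2(M+1)n^{-k/3}\le n^{2-k/3}$. ∎

### 4.2 Proof of Theorem 2

Let $D_\pi$ be the law of $(\pi x,h(x))$. Let $D_\star$ be the null model, in which $x\sim U_M$ and the label is an independent fair sign. Put $\Delta=n^{2-k/3}$. Applying Proposition 1 to $Q_+$ and $Q_-$ gives, for every $\phi$ with values in $[-1,1]$,
$$\mathbb E_\pi\big(\mathbb E_{D_\pi}\phi-\mathbb E_{D_\star}\phi\big)^2\le\Delta.\tag{5}$$

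Permuting the inputs preserves the law of the initialization and commutes with training. The accuracy is therefore the same for every $D_\pi$, and we may average over $\pi$.

Let $P_\pi(w)$ and $P_\star(w)$ be the laws of the weights after one step from $w$. Couple the two runs until they first differ. The total variation distance between their final weights is then at most
$$\sum_{t<T}\mathbb E\ \mathrm{TV}\big(P_\pi(W_\star^{(t)}),P_\star(W_\star^{(t)})\big),$$
where the null run $W_\star$ is independent of $\pi$. The net produced by the null run has accuracy $1/2$ on $D_\star$. By (5), its average accuracy on $D_\pi$ is at most $1/2+\sqrt\Delta$.

For (a), two Gaussians with covariance $\sigma^2I$ and means $v,v'$ are at distance at most $\|v-v'\|_2/(2\sigma)$. Applying (5) to each clipped derivative shows that each step contributes at most $\gamma B\sqrt{m\Delta}/(2\sigma)$ on average over $\pi$. The accuracy is at most $1/2+(1+R^{5/2}/2)\sqrt\Delta\le1/2+R^3\sqrt\Delta$.

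For (b), a step from $w$ has at most $(m2^b)^u$ possible outcomes. Applying (5) to the probability of each outcome given the sample shows that the step contributes at most $(m2^b)^u\sqrt\Delta/2$. Summing over the steps gives the claim. ∎

**Remark 2 (community detection).** The proof uses only (5). This inequality survives if we delete a fixed number of random edges from each sample and then insert the same number at random, because that operation commutes with $\pi$ and preserves $U_M$. So the bound of Theorem 1(b) also holds for detecting two communities with edges between them, where the label is that of the graph before the change.

## 5 Hard distributions for connectivity

A random graph is *$\ell$-wise independent with density $q$* if it contains each $H$ with $|H|\le\ell$ with probability exactly $q^{|H|}$. We call it *thin* if it contains every $H$ with probability at most $n^{-0.99|H|}$.

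### 5.1 Calibrated pruning

**Proposition 2.** *Let $\ln n\le d\le n^{1/400}$ and $1\le\ell\le\ln n/(32\ln d)$. There is a thin $\ell$-wise independent graph with density $q=d/n$ that is split with probability at least $1-n^{-\ell}$.*

*Proof.* Put $r=12\ell$, $s=\ell r$ and $\theta=1/(2s)$. Let $\beta(H)$ be the cycle rank of $H$, namely edges minus vertices plus components. It does not decrease when edges are added.

*The host graph.* Color the vertices with two independent fair colors. Form $\Gamma$ by joining each monochromatic pair with probability $2q/\theta=4sd/n\le n^{-0.99}$. All edges of $H$ are monochromatic with probability $2^{\beta(H)-|H|}$, so
$$\mathbb P(H\subseteq\Gamma)=(q/\theta)^{|H|}\,2^{\beta(H)}.\tag{6}$$

Call a cycle *short* if it has at most $\ell$ edges. The *clusters* of $\Gamma$ are the components of the union of its short cycles. Each remaining edge counts as a cluster on its own. Call $\Gamma$ *good* if no cluster has more than $s$ edges.

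Suppose that a cluster has more than $s$ edges. Start from one of its short cycles, and repeatedly add a short cycle through a new edge that touches the current subgraph. Each addition brings at most $\ell$ edges and raises the cycle rank. After $r$ additions we have a connected subgraph with $e\le2s$ edges and at most $e-r$ vertices. There are at most $n^{e-r}(e^2)^e$ such graphs with $e$ edges. Using $\ell\le d$, we get
$$\mathbb P(\Gamma\text{ is not good})\le n^{-r}\sum_{e\le2s}(16s^3d)^e\le n^{-r}d^{16s}\le n^{-r/2}=n^{-6\ell}.\tag{7}$$

*Pruning.* For a cluster $C$ of a good $\Gamma$ and $A\subseteq C$, define
$$P_C(A)=\sum_{H:\,A\subseteq H\subseteq C}(-1)^{|H\setminus A|}\,\theta^{|H|}2^{-\beta(H)}.$$
The term $H=A$ dominates the others, since monotonicity of $\beta$ gives
$$P_C(A)\ge\theta^{|A|}2^{-\beta(A)}\big(2-(1+\theta)^s\big)>0.$$
By Möbius inversion, $\sum_{A\supseteq H}P_C(A)=\theta^{|H|}2^{-\beta(H)}$. In particular, $P_C$ is a probability distribution. If $\Gamma$ is good, let $x$ be the union of independent samples from the $P_C$. Otherwise let $x$ be empty.

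Let $H\subseteq\Gamma$ have at most $\ell$ edges. All its cycles are short, so its edges outside the short cycles of $\Gamma$ are bridges of $H$. The clusters containing cycles are vertex-disjoint, and hence $\beta(H)=\sum_C\beta(H\cap C)$. Therefore, for $1\le|H|\le\ell$,
$$\mathbb P(H\subseteq x)=\theta^{|H|}2^{-\beta(H)}\,\mathbb P(H\subseteq\Gamma,\ \Gamma\text{ good}).$$
By (6) and (7), this is within $n^{-6\ell}$ of $q^{|H|}$. The graph $x$ is thin because $\Gamma$ is. It is split except with probability $e^{-\Omega(n^{1/3})}$.

*Removing the error.* We use the mixing argument of [AGM03]. For $1\le|H|\le\ell$, let $y_H=\prod_{e\in H}(x_e-q)$ and $\epsilon_H=\mathbb Ey_H$, so that $|\epsilon_H|\le2^\ell n^{-6\ell}$. Let $P_H$ have density $1-\mathrm{sign}(\epsilon_H)y_H$ with respect to $G(n,q)$. It is thin. Under $P_H$, the mean of $y_H$ is $-\mathrm{sign}(\epsilon_H)(q-q^2)^{|H|}$, and every other nonconstant $y_F$ has mean zero.

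Mix the law of $x$ with the $P_H$, using relative weights $1$ and $|\epsilon_H|(q-q^2)^{-|H|}$. All $y_H$ with $1\le|H|\le\ell$ now have mean zero, which is $\ell$-wise independence. The added weights total at most $n^{2\ell}\cdot2^\ell n^{-6\ell}\cdot n^\ell\le n^{-2\ell}$. ∎

### 5.2 Moving the degrees

The connected class also needs care. At average degree $10\ln n$, conditioning a uniform graph on being connected changes it by an inverse polynomial amount, which is too much for Theorem 2. We instead change the degrees while preserving their moments, in the spirit of [BGP12].

**Lemma 3.** *There is $c_0>0$ such that the following holds. Let $b$ be a binomial law with success probability at most $1/10$ and sufficiently large mean $\nu$, and let $1\le\ell\le c_0\nu$. There are laws $b_+\le2b$ and $b_-$, with the same first $\ell$ moments as $b$, such that $b_+$ vanishes below $\ell$, $b_-(0)\ge e^{-\nu/100}$, and $b_-(i)\le2b(i)$ for $i\ge1$.*

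*Proof.* Let $L_0,\dots,L_\ell$ be the Lagrange polynomials for the nodes $t_j=\lfloor\nu\rfloor+j$. For $0\le i<\ell$, the signed measure $\lambda_i=\delta_i-\sum_jL_j(i)\delta_{t_j}$ annihilates all polynomials of degree at most $\ell$. If $c_0$ is small, then
$$|L_j(i)|\le\frac{(2\nu)^\ell}{j!(\ell-j)!}\le\Big(\frac{4e\nu}\ell\Big)^\ell\le e^{\nu/300},\qquad b(t_j)\ge2^{-\ell}\,\Omega(\nu^{-1/2})\ge e^{-\nu/300}.$$
Chernoff's bound gives $\sum_{i<\ell}b(i)\le e^{-\nu/8}$. Take
$$b_+=b-\sum_{i<\ell}b(i)\lambda_i,\qquad b_-=b+e^{-\nu/100}\lambda_0.$$
In both cases the mass at $t_j$ changes by at most $e^{-\nu/150}\le b(t_j)$. ∎

**Lemma 4.** *Let $7.5\ln n\le qn\le n^{1/400}$ and $1\le\ell\le c_0\ln n$.*

*(a) There is a thin $\ell$-wise independent graph with density $q$ that is connected with probability at least $1-n^{-\ell/2}$.*

*(b) If $qn\le21\ln n$, there is one that has an isolated vertex with probability at least $1-n^{-\ell/2}$.*

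*Proof.* Given a set of pairs, let $b$ be the binomial law of the number selected by independent sampling at rate $q$. Draw a size from $b_+$ or $b_-$, and then a uniformly random subset of that size. By the moment condition, this subset is $\ell$-wise independent with density $q$. It contains each nonempty $F$ with probability at most $2q^{|F|}$. Making such choices independently on disjoint sets of pairs, and sampling any other pairs independently, gives a thin $\ell$-wise independent graph.

(a) Orient the complete graph so that all out-degrees are at least $(n-2)/2$. Let each vertex choose among its outgoing pairs using $b_+$. Every degree is then at least $\ell$, so every component has more than $\ell$ vertices.

A set of $s\le n/2$ vertices has at least $s(n-s-1)/2\ge0.24sn$ outgoing pairs that leave it. Since $b_+\le2b$, the probability that none is chosen is at most $2^s(1-q)^{0.24sn}\le(2n^{-1.8})^s$. So the graph is disconnected with probability at most $\sum_{s>\ell}(2n^{-0.8})^s\le n^{-\ell/2}$.

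(b) Fix a set $S$ of $\lceil\sqrt n\rceil$ vertices. Let each of them choose its neighbors outside $S$ using $b_-$, so that it chooses none with probability at least $n^{-0.21}$. Except with probability $\exp(-n^{\Omega(1)})$, at least $n^{1/4}$ vertices choose none and $S$ spans fewer than $n^{1/5}$ edges. Some vertex is then isolated. ∎

### 5.3 Fixing the number of edges

**Lemma 5.** *Let $M\ge n$ and $1\le k\le\ln n$. Let $\mathcal P$ be a family of graphs that is invariant under relabeling. Suppose either that $\mathcal P$ is closed under deleting edges and $\mu=2M$, or that it is closed under adding edges and $\mu=3M/4$. Let $x'$ be a thin $11k$-wise independent graph with density $\mu/N$ that lies in $\mathcal P$ with probability at least $1-n^{-3k}$. Then there is an exchangeable sparse distribution $Q$ on the $M$-edge graphs in $\mathcal P$ with $\mathrm{bias}_k(Q)\le n^{-2k}$.*

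*Proof.* Relabel $x'$ at random. Then add or delete uniformly random edges to obtain a graph $x$ with exactly $M$ edges.

Fix $H$ with $|H|\le k$, and write $v=|x'|$ and $j=|H\setminus x'|$. With $(a)_i$ denoting a falling factorial,
$$\mathbb P(H\subseteq x\mid x')=\psi_j(v):=\begin{cases}\mathbb 1(j=0)\,(M)_{|H|}/(v)_{|H|}&\text{if }v\ge M,\\ (M-v)_j/(N-v)_j&\text{if }v<M.\end{cases}$$
Put $t=4(v-\mu)/\mu$ and $r=10k$. Only one of the two formulas applies for $t\in[-1,1]$. It extends analytically to the complex disc $|t|\le1$, where each of its factors has modulus at most $1$. Its Taylor coefficients in $t$ are thus at most $1$ in modulus. The Taylor polynomial $T_j$ of degree $r-1$ satisfies
$$|\psi_j(v)-T_j(t)|\le(4t)^r\qquad\text{for all }v\in\{0,\dots,N\}.$$
Indeed, the left side is at most $2|t|^r$ if $|t|\le1/2$, and at most $(r+1)(2|t|)^r$ otherwise.

Both $\sum_j\mathbb 1(|H\setminus x'|=j)\,T_j(t)$ and $(4t)^r$ are polynomials of degree at most $11k$ in $x'$. They therefore have the same means as under $G(n,\mu/N)$, for which $x$ would have law $U_M$. By (1), $\mathbb E(4t)^r\le n^{-4k}$. So the law of $x$ has $\mathrm{bias}_k\le2n^{-4k}$.

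Also $|t|<1$ except with probability $n^{-4k}$, and then the resizing goes in the direction that preserves $\mathcal P$. Hence $\mathbb P(x\notin\mathcal P)\le2n^{-3k}$. Let $Q$ be the law of $x$ given $x\in\mathcal P$. Then $\mathrm{bias}_k(Q)\le n^{-2k}$.

Finally, $\mathbb P(H\subseteq x\mid x')\le(M/N)^{|H\setminus x'|}$ for every $H$. Thinness gives $Q(H\subseteq x)\le2(n^{-0.99}+M/N)^{|H|}$ and $M/N\le2n^{-0.99}$. So $Q$ is sparse. ∎

### 5.4 Proof of Theorem 1

Let $M$ be the prescribed number of edges, and let $c_1>0$ be a small constant. Take $k=\lfloor c_1\ln n\rfloor$ for (a), and $k=\lfloor c_1\ln n/\ln d\rfloor$ for (b). If $k=0$ the claim is trivial for $c\le c_1$. Otherwise put $\ell=11k$.

Lemma 4(a) at density $3M/(4N)$, followed by Lemma 5, gives a distribution $Q_+$ on connected graphs. At density $2M/N$, apply Lemma 4(b) for part (a), or Proposition 2 for part (b). Lemma 5 then gives a distribution $Q_-$ on disconnected graphs or on split graphs, respectively. Theorem 2 applied to $(Q_++Q_-)/2$ gives both bounds. ∎

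## 6 Positive results for deep learning

### 6.1 Proof of Theorem 3 from Theorem 4

**Lemma 6.** *There is a constant $C_0$ such that the following holds. Let $Q$ be a distribution on graphs with $M$ edges, and put $p=M/N$ and $d=np$. Then $\mathrm{bias}_k(Q)\ge n^{-2k}$ in each of these cases:*

*(a) $d\le C_0\ln n$, all graphs in the support are connected, and $k\ge8C_0\ln n+2$;*

*(b) $d>C_0\ln n$, all are disconnected, and $k\ge2\lceil\ln n\rceil$;*

*(c) $d\ge\ln n$, all are split, and $k\ge2\lceil10\ln n/\ln d\rceil$.*

*Proof.* The conclusion is preserved when $k$ increases. If $\Phi$ is a polynomial of degree at most $k$ whose coefficients have absolute sum $\|\Phi\|$, then $|\mathbb E_Q\Phi-\mathbb E_{U_M}\Phi|\le\|\Phi\|\,\mathrm{bias}_k(Q)$.

(a) Let $k$ be the least odd integer above $8C_0\ln n$, and let $Z$ be the degree of a fixed vertex. Take $\Phi=\sum_{j\le k}(-1)^j\binom Zj$, so that $\|\Phi\|\le n^k$. It equals $1$ if $Z=0$ and $-\binom{Z-1}k$ otherwise. Thus $\mathbb E_Q\Phi\le0$, whereas
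$$\mathbb E_{U_M}\Phi\ge U_M(Z=0)-\mathbb E_{U_M}\binom Zk\ge e^{-2d}-(ed/k)^k\ge n^{-2C_0}-n^{-8C_0}\ge n^{-k}.$$

For the other cases we use [BvH16, Corollary 3.12 and Remark 3.13], which gives the following. Let $Y$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. If $|Y_{ij}|\le1$ and $\sum_j\mathbb EY_{ij}^2\le d$ for all $i$, then $\mathbb P(\|Y\|\ge5\sqrt d+t)\le ne^{-t^2/C}$ for all $t\ge0$.

Let $Y_{ij}=x_{ij}-p$ off the diagonal and $Y_{ii}=0$, and let $Y_i$ be the $i$th row sum. The graph $G(n,p)$ has exactly $M$ edges with probability at least $1/(N+1)$. Integrating the tail bound and using (1), we get, for even $k\le d$,
$$\mathbb E_{U_M}\mathrm{tr}\,Y^k\le n^4(C_1d)^{k/2},\qquad\mathbb E_{U_M}\sum_iY_i^k\le n^3(C_1kd)^{k/2}.\tag{8}$$

(b) Take $k=2\lceil\ln n\rceil$ and $\Phi=\mathrm{tr}\,Y^k+\sum_iY_i^k$. On vectors orthogonal to the constants, the Laplacian of $x$ acts as $dI+\mathrm{diag}(Y_i)-Y$. If $x$ is disconnected, it has a null vector there. So $\|Y\|+\max_i|Y_i|\ge d$, and $\Phi\ge(d/2)^k$. If $C_0$ is large, (8) gives $\mathbb E_{U_M}\Phi\le\frac12(d/2)^k$.

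(c) Take $k=2\lceil10\ln n/\ln d\rceil$ and $\Phi=\mathrm{tr}\,Y^k$. Testing $Y$ on the indicators of the two parts gives $\|Y\|\ge d/3$, so $\Phi\ge(d/3)^k$. By (8), $\mathbb E_{U_M}\Phi\le n^4d^{-k/4}(d/3)^k\le\frac12(d/3)^k$.

In both (b) and (c), the means differ by at least $1$, and $\|\Phi\|\le n^{2k}$. ∎

For Theorem 3(a), let $g(M)$ say "connected" exactly when $nM/N>C_0\ln n$, and use Lemma 6(a,b). For Theorem 3(b), let $g$ always say "connected", and use Lemma 6(c). For Theorem 3(c), let $g(M)$ say "connected" exactly when $M\ge3$. Mistakes then occur only for $M\ge3$, where a fixed triangle has probability at least $\binom N3^{-1}\ge n^{-6}$ under $U_M$ and probability $0$ in the data. So Theorem 4 applies with $k=3$. ∎

### 6.2 Recovering the vertices

We now work under the hypotheses of Theorem 4. Let $S_1,\dots,S_{N^2}\subseteq E$ be unknown sets, among which are the empty set and all singletons. Put $u_i(x)=\mathbb 1(x\cap S_i\neq\emptyset)$. For $\alpha=(M,I)$ with $0\le M\le N$, $I\subseteq[N^2]$ and $|I|\le k$, define
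$$\chi_\alpha(x)=\mathbb 1(|x|=M)\prod_{i\in I}u_i(x),\qquad\mu_\alpha=\mathbb P\big(h(x)\ne g(|x|),\ \chi_\alpha(x)=1\big).$$
Let $A=n^{O(k)}$ be the number of indices $\alpha$, and let $\tau=n^{-4k-8}$.

**Lemma 7.** *There is a circuit of size $n^{O(k)}$, independent of the data distribution and of the $S_i$, whose inputs are $|x|$, the bits $u_i(x)$ and estimates of the $\mu_\alpha$. If all estimates are at most $\tau$, it outputs $g(|x|)$. If the estimates are accurate to within $\tau$, then one of the following holds:*

- *it outputs $h(x)$ for every $x$;*
- *it outputs $g(|x|)$ for every $x$, and $\mathbb P(h(x)\ne g(|x|))\le1/n$.*

*Proof.* We describe an algorithm that runs in time $n^{O(k)}$. If no estimate of a $\mu_{M,\emptyset}$ exceeds $n^{-3}+\tau$, output $g(|x|)$. Its error is at most $(N+1)(n^{-3}+2\tau)\le1/n$.

Otherwise, fix an $M$ for which the estimate is larger. Then $\rho=\mu_{M,\emptyset}\ge n^{-3}$. The corresponding conditional law $Q$ is exchangeable, and $\mathrm{bias}_k(Q)\ge n^{-2k}$. In particular, $0<M<N$.

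*Finding the singletons.* Two distinct pairs either meet or are disjoint. Each of these two relations makes $E$ a connected graph, so any $x$ with $0<|x|<N$ has a non-edge and an edge in that relation. By exchangeability, $Q(x_e=0,x_f=1)\ge N^{-2}$ for all $e\ne f$.

It follows that $\mu_{M,\{i\}}$ is $0$ if $S_i$ is empty, $\rho M/N$ if it is a singleton, and at least $\rho(M/N+N^{-2})$ otherwise. For two singletons, $\mu_{M,\{i\}}-\mu_{M,\{i,j\}}$ is $0$ if they coincide and at least $\rho N^{-2}$ if they do not. The estimates resolve these gaps. We can thus select $N$ bits $u_i$ that list the coordinates of $x$ in an unknown order. We also know $\rho\,Q(H\subseteq x)$ to within $\tau$, for every set $H$ of at most $k$ of these coordinates.

*Finding an invariant family.* The average of $Q(H\subseteq x)$ over all $H$ of a given size equals $U_M(H\subseteq x)$. So for some $j\le k$, the values $\rho\,Q(H\subseteq x)$ with $|H|=j$ span an interval of length at least $n^{-2k-3}$. There are at most $N^k$ of them, so two consecutive estimates differ by more than $2\tau$.

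Take any size $j$ with such a gap. Isomorphic graphs have estimates within $2\tau$ of each other, so the families on both sides of the gap are invariant under relabeling. Let $\mathcal H$ be the smaller family. More than half of all $j$-edge graphs are matchings, and these lie on the same side. Hence $\mathcal H$ is nonempty and contains no matching.

*Finding the vertices.* For $e\ne f$, count the members of $\mathcal H$ that contain both. By invariance, this count takes one value $c_1$ on the $P_1$ couples $\{e,f\}$ that meet, and one value $c_0$ on the $P_0=P_1(n-3)/4$ disjoint couples. Every member of $\mathcal H$ contains a meeting couple, so
$$c_1\ge|\mathcal H|/P_1>k^2|\mathcal H|/P_0\ge c_0.$$
We therefore learn which coordinates share a vertex.

The common neighbors of a meeting couple are the $n-3$ other pairs at their shared vertex, and one further pair that meets none of these. This identifies the $n$ stars, and hence $x$ up to relabeling. Now evaluate $h$. ∎

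### 6.3 Proof of Theorem 4

Use the loss $(\text{output}-\text{label})^2/4$ and $B=4$. Let the non-linearity be smooth and nondecreasing, equal to the identity on $[-2,2]$, and equal to $\pm3$ beyond $\pm4$.

Call a neuron *saturated* if its input has absolute value at least $5$. Such a neuron passes no gradient and is unaffected by small errors. We represent bits by $\pm3$, and implement Boolean gates by neurons whose inputs are designed to have absolute value at least $6$.

Let $s=1/(2N)$. The weight distribution is $-2s$ with probability $1/N$ and $-s$ otherwise. We first use it only in the first layer and design the other weights. We then replace the designed weights by random ones.

**The net.** Put $\eta=\tau/(A^2n^{2k})$.

1. *First layer.* There are $N^2$ neurons, each joined to all inputs. Let $S_i$ be the set of inputs with weight $-2s$ at neuron $i$. With probability $1-e^{-\Omega(N)}$, these sets include the empty set and all singletons. Neuron $i$ outputs $-s\nu_i$, where $\nu_i=|x|+|x\cap S_i|$.

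2. *Features.* Saturated neurons read the integers $\nu_i$. A circuit computes $|x|=\min_i\nu_i$, the bits $u_i=\mathbb 1(\nu_i>|x|)$, and all $\chi_\alpha$.

3. *Registers.* For each $\alpha$, a neuron $r_\alpha$ has a single incoming edge, of weight $1$, from the constant vertex. A gate neuron $q_\alpha$ has input $r_\alpha-1+10(1-\chi_\alpha)$. For $r_\alpha$ near $1$, we have $q_\alpha-3(1-\chi_\alpha)=\chi_\alpha(r_\alpha-1)$.

4. *Readers.* There are $10A$ copies of the circuit of Lemma 7. Copy $c$ estimates $\mu_\alpha$, for $\alpha=(M,I)$, by digitizing $g(M)(1-r_\alpha)/\eta$. To do so, it compares $r_\alpha$ with the thresholds
$$1+\frac{\eta\tau}2\Big(j+\frac14+\frac c{20A}\Big),\qquad j\in\mathbb Z,\ |j|\le4/\tau.$$
Each comparison neuron has input of absolute value at least $6$ unless $r_\alpha$ is within $\eta\tau/(100A)$ of its threshold. These exceptional intervals are disjoint, so at most $A$ copies can contain an unsaturated neuron. Let $b_c\in[-1,1]$ be the output of copy $c$ divided by $3$.

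5. *Output.* The output neuron has input
$$\frac1{10A}\sum_cb_c+\sum_\alpha\big(q_\alpha-3(1-\chi_\alpha)\big).$$

The number of designed weights and their sizes are $n^{O(k)}$.

**One step.** Suppose that each designed weight is realized to within $\epsilon$, where $\epsilon=n^{-\Theta(k)}$ is sufficiently small. Initially all feature and reader neurons are saturated, and the output is $g(|x|)+O(A\epsilon)$.

The only weights with nonzero derivatives are those entering a register, a gate or the output. Call these *active*. They have size at most $2A$, and their derivatives are at most $4$ on every sample, so clipping has no effect. The mean derivative for register $\alpha=(M,I)$ is
$$\mathbb E\Big[\frac{g(|x|)-h(x)}2\,\chi_\alpha(x)\Big]+O(A\epsilon)=g(M)\mu_\alpha+O(A\epsilon).$$

Suppose that the step has the following effects.

- (i) Each register weight moves by $-\eta$ times its mean derivative, up to an error of $\eta\tau/10$.
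- (ii) Every other active weight moves by at most $\eta An^k$.
- (iii) Every remaining weight moves by at most $\epsilon$.

The features are then unchanged, and $g(M)(1-r_\alpha)/\eta$ is within $\tau/4$ of $\mu_\alpha$. At least $9A$ readers are saturated and run on estimates accurate to within $\tau$. The output differs from the average of the $b_c$ by $O(\eta A^2n^k)=o(1)$. By Lemma 7, its sign is $h(x)$ with probability at least $1-1/n$.

**Making all weights random.** Let $\bar s=s(1+1/N)$ be the mean absolute weight, and let $L$ be a large even constant multiple of $k$. For a designed weight $w\neq0$, put $L_w=L$ if $w>0$ and $L_w=L+1$ if $w<0$. Replace its edge by a *bundle* of $\lceil|w|/\bar s^{L_w}\rceil$ parallel paths of $L_w$ edges each, with i.i.d. weights.

The interior neurons stay in the linear range. The bundle therefore acts as one edge, whose effective weight is the sum of the path products $P$. This sum has mean within $n^{-L}$ of $w$, and variance at most $(|w|+1)(4s)^L\le(|w|+1)n^{-L}$.

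For a register bundle, let $\kappa=\sum(P/v)^2$, summed over its paths and over the weights $v$ on each path. The variance of $\kappa/\mathbb E\kappa$ is at most $(16\bar s)^L\le n^{-L}$. The number of bundles does not depend on $L$. By Chebyshev's inequality we can therefore choose $L$ so that, with probability at least $1-1/(4n)$, all effective weights are within $\epsilon$ of their targets and all ratios $\kappa/\mathbb E\kappa$ are within $\epsilon$ of $1$.

Take the learning rate $\gamma=\eta/\mathbb E\kappa$, and note that $\mathbb E\kappa\ge Ls^{L-2}$. Let $\partial$ be the mean derivative with respect to a bundle's effective weight. Before noise, the step multiplies each weight $v$ of that bundle by $1-\gamma P\partial/v^2$, where $|\gamma P\partial/v^2|\le4\eta2^L/L$. Each path product thus changes by
$$-\gamma\,\partial\sum_v(P/v)^2\,\big(1+O(\eta2^L)\big),$$
which is an $O(\eta2^L)$ fraction of its value.

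For large $n$ we have $2^L\le n^{k/2}$. A register's effective weight therefore moves by $-\eta\,\partial\,(1+O(\epsilon)+O(\eta n^{k/2}))$, which gives (i). The products in a bundle all have the same sign, so any active effective weight moves by $O(\eta An^{k/2})$, which gives (ii). The other weights do not move.

Finally, choose $\sigma=n^{-\Theta(k)}$ so small that, with probability at least $1-1/(4n)$, the noise changes every weight and every effective weight by at most $\epsilon$. Then (i)–(iii) hold. The accuracy is at least $1-2/n$, and the cost is $n^{O(k)}$. ∎
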